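\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace,lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\oea}{$(1+1)$~EA\xspace}
\newcommand{\NSGA}{\mbox{NSGA-II}\xspace}
\newcommand{\SMS}{\mbox{SMS-EMOA}\xspace}
\newcommand{\relay}{\textnormal{\textsc{Relay}}}
\newcommand{\omm}{\textnormal{\textsc{OneMaxMin}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}

\begin{document}
\sloppy
\title{Proven Exponential Advantage of Multiobjective Evolutionary Algorithms over Black-Box Scalarization with Limited Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual alternative to a multiobjective evolutionary algorithm (MOEA) is to build single-objective subproblems, for example from weighted sums or penalized $\eps$-constraints, and to pass them to a black-box solver. Existing runtime comparisons treat particular scalarizations and solvers. They leave open whether a better choice always catches up with the MOEAs.

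We allow $R$ rounds of exponentially many subproblems, where each round may use everything evaluated in earlier rounds. For every polynomial $R$ and every degree of conflict $1\le k\le n/2$, we construct an artificial class of bi-objective problems on $n$ bits whose Pareto fronts and largest incomparable sets have size $k+1$. Finding even one Pareto optimum takes $2^{\Omega(n)}$ evaluations in the worst case, (i)~for all monotone scalarizing functions with all ranking-based solvers, and (ii)~for all piecewise affine or nondegenerate piecewise smooth scalarizing functions with all solvers. The first result uses integer objective values of $O(n^2)$ bits, and the second uses real values.

On the same class, the (G)SEMO, as well as the \NSGA and the \SMS with suitable population sizes $\Theta(k)$, cover the Pareto front in $O(kRn^3)$ expected evaluations. For any constant number $m$ of objectives, the gap persists when each solver uses $m-1$ scalarizing functions at once.

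For one round in setting~(i), a variant with objective values of order $n$ still gives an exponential gap to the (G)SEMO.
\end{abstract}

\section{Introduction}

A multiobjective black-box problem can be attacked in two ways. A multiobjective evolutionary algorithm (\emph{MOEA}) works with the objective vectors and selects by dominance. A scalarization method replaces the problem by single-objective subproblems, such as weighted sums or penalized $\eps$-constraint problems, and runs a single-objective solver on each. The second way can draw on all of single-objective optimization, so it is natural to ask whether the first is ever needed.

Zheng~\cite{Zheng24} studied this question on the benchmark $\omm_k$. Its \emph{degree of conflict} $k$ determines both the size $k+1$ of the Pareto front and the size $k+1$ of the largest incomparable set. For $k>2$, one optimum per weight does not cover the front. However, with well-chosen parameters, randomized local search on penalized $\eps$-constraint problems has the same runtime guarantee as the MOEAs. The advantage proved there is thus one of convenience. Exponential gaps are known on other problems~\cite{GielL10,FriedrichHHNW10}, but against particular algorithms.

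Two questions remain. Can MOEAs be much faster than scalarization even when the scalarizing functions and the solver are designed for the problem class? If so, how much conflict does this take? A positive answer to the first question needs an argument about information. Local optima do not suffice, since a tailored solver may simply leave them.

This paper answers both questions in a general model. A method works in $R$ rounds. In each round it solves up to $2^{n/20}$ subproblems, with up to $2^{n/20}$ evaluations each. The solvers have unlimited memory and computing power. After each round, the method learns the exact objective vectors of all evaluated points, so it can adapt its parameters and use warm starts. It also knows the Pareto front in advance. The weighted-sum and penalty approaches of~\cite{Zheng24} have $R=1$, and a scheme that solves $O(k)$ subproblems one after another has $R=O(k)$. Some limit on $R$ is necessary, because a method with one round per evaluation can imitate any algorithm.

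For every $R\le 2^{n/20}$ and $1\le k\le n/2$, we define a class called $\relay$. It has the Pareto front of $\omm_k$, up to a translation, and its largest incomparable sets also have size $k+1$. On some instance of this class, the method finds a Pareto optimum only with probability at most $2^{-n/25}$, in each of the following cases.
\begin{itemize}
\item The scalarizing functions are arbitrary monotone functions and the solvers are ranking-based (Theorem~\ref{thm:rank}). No continuity or convexity is assumed. The objective values are integers of $O(n^2)$ bits.
\item The solvers are arbitrary and see the exact scalarized values, and the scalarizing functions are regular (Theorem~\ref{thm:value}). This means that near almost every point they are affine, or smooth with nonzero gradient. The objective values are real.
\end{itemize}
In contrast, the (G)SEMO, the \NSGA with population size $4(k+1)$ and fair or random parent selection, and the \SMS with population size $k+1$ cover the front of every instance in $O(kRn^3)$ expected evaluations (Theorem~\ref{thm:moea}). For polynomial $R$ the gap is exponential. The front contains an optimum of every monotone scalarization. Hence the MOEAs solve all these subproblems efficiently without being told about them, while the solvers that work on them fail.

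The gap already appears for $k=1$, where no three solutions are mutually incomparable. This is the least conflict possible, since without incomparable solutions the GSEMO is the \oea on the sum of the objectives. The gap also appears when the objectives have a common optimum and conflict only on the way to it.

We give the proofs for any constant number $m\ge2$ of objectives, and allow each solver to use $m-1$ scalarizing functions at once. Thus reducing the number of objectives by just one can cost exponential time. Finally, very large objective values are not the source of the gap in the ranking-based case. For one round, it also occurs with values in $[0..O(n)]$, on a class that the (G)SEMO solves in $O(n^2)$ evaluations with probability $1-O(1/n)$ (Theorem~\ref{thm:small}).

Section~\ref{sec:pre} defines the model and reviews earlier work, and Section~\ref{sec:relay} introduces the benchmark. Sections~\ref{sec:rank} and~\ref{sec:value} prove the two lower bounds, and Section~\ref{sec:moea} analyzes the MOEAs. Section~\ref{sec:small} treats the variant with small values, and Section~\ref{sec:con} concludes.

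\section{Preliminaries}\label{sec:pre}

We write $[a..b]=[a,b]\cap\Z$. For vectors, $u\le v$ and $u<v$ mean that the inequality holds in every coordinate. In $\R^m$, let $\one$ be the all-ones vector, $e_i$ the $i$-th unit vector, and $d_i=\one-e_i$. For a bit string $a$, let $|a|_1$ be its number of ones and $\val(a)$ the integer it represents, most significant bit first. For a statement $A$, let $[A]$ be $1$ if $A$ holds and $0$ otherwise. Throughout, $m\ge 2$ is a constant and $n$ is sufficiently large.

\subsection{Multiobjective Pseudo-Boolean Optimization}

We maximize $f:\{0,1\}^n\to\R^m$. A solution $x$ \emph{weakly dominates} $x'$, written $x\succeq x'$, if $f(x)\ge f(x')$. It \emph{dominates} $x'$ if in addition $f(x)\ne f(x')$. Two solutions are \emph{incomparable} if neither weakly dominates the other. Undominated solutions are \emph{Pareto optimal}, and their objective vectors form the \emph{Pareto front}. A population \emph{covers} the front if it contains a solution for each of these vectors. Runtimes count function evaluations.

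\subsection{Scalarization Methods}

A \emph{scalarizing function} is a function $\varphi:\R^m\to\R$. A \emph{scalarization} is a tuple $\Phi=(\varphi_1,\dots,\varphi_{m-1})$ of such functions. In the bi-objective case, it is a single function.

\begin{definition}\label{def:method}
An \emph{$(R,Q)$-method} works in $R$ rounds. At the start of a round, it knows all solutions evaluated in earlier rounds and their exact objective vectors. From these and from its random seed, it chooses at most $Q$ subproblems. Each subproblem consists of a scalarization $\Phi$ and a \emph{solver}, which adaptively evaluates at most $Q$ solutions $x_1,x_2,\dots$. The solver may depend in any way on $\Phi$, on the seed, and on the earlier rounds. During the round, it receives only the following new information.
\begin{itemize}
\item An \emph{unrestricted} solver learns the values $\Phi(f(x_a))$.
\item A \emph{ranking-based} solver learns, for each component $\varphi$ of $\Phi$ and all $a,b$, whether $\varphi(f(x_a))\le\varphi(f(x_b))$.
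\end{itemize}
\end{definition}

Once the seed is fixed, the method is deterministic. As usual, its choices are assumed to be measurable. Ranking-based solvers include local search and all evolutionary or estimation-of-distribution algorithms that use fitness only through comparisons. Unrestricted solvers also include simulated annealing and surrogate-based optimizers.

\begin{definition}
A scalarizing function $\varphi$ is \emph{monotone} if $u\le v$ implies $\varphi(u)\le\varphi(v)$ and $u<v$ implies $\varphi(u)<\varphi(v)$. A scalarization is monotone if all its components are. A measurable scalarization $\Phi$ is \emph{regular} if almost every point of $\R^m$ has a neighborhood on which $\Phi$ is affine, or on which it is continuously differentiable with a Jacobian of rank $m-1$.
\end{definition}

For $m=2$, the weighted sum $wu_1+(1-w)u_2$ with $w\in[0,1]$, the exterior penalty function $u_1+\rho\min\{0,u_2-\eps\}$ with $\rho>0$, and the Tchebycheff function $\min_j w_j(u_j-u^*_j)$ with positive weights are both monotone and regular. Regular scalarizations need not be monotone or continuous. They include the death penalty, quadratic penalties, and weighted $\ell_p$-distances to a reference point.

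\subsection{Literature Review on Comparisons with Single-Objective Approaches}

Laumanns, Thiele, and Zitzler~\cite{LaumannsTZ04} compared simple MOEAs with a \oea on $\eps$-constraint subproblems and found polynomial differences. Zheng~\cite{Zheng24} extended the comparison to practical MOEAs and to different degrees of conflict. The closest exponential separation is due to Giel and Lehre~\cite{GielL10}. They gave bi-objective problems on which the SEMO is efficient, while several algorithms with a single individual fail.

A related line of work shows that a multiobjective formulation can speed up evolutionary algorithms on a single-objective problem~\cite{NeumannW06}, even exponentially~\cite{BrockhoffFHKNZ09,FriedrichHHNW10}. These results also concern particular formulations and algorithms. Recently, Doerr, Krejca, and Weeks~\cite{DoerrKW26} designed a dynamic decomposition with which the MOEA/D copes with monotone distortions of the LOTZ benchmark. We are not aware of an earlier separation that holds for all monotone scalarizations and all ranking-based solvers, or for all regular scalarizations and all solvers.

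Our solvers are those of black-box complexity theory~\cite{DrosteJW06} and its ranking-based version~\cite{DoerrW14}. Random hidden paths and needles are standard tools there, and Doerr and Winzen~\cite{DoerrW14} showed that binary values can reveal far less through rankings than through values. The first step of Lemma~\ref{lem:blind} adapts the classical argument that the componentwise order of $\R^m$ is not an intersection of fewer than $m$ linear orders~\cite{DushnikM41}. Its second step uses the familiar device of choosing a random scale.

\section{The $\relay$ Benchmark}\label{sec:relay}

The benchmark consists of $P$ stages. To leave a stage, an algorithm has to find a secret key, and a short trail leads to this key. Only one objective, the \emph{carrier} of the stage, marks the trail. The others rank the solutions in a way that does not depend on the key. Dominance respects the mark, whichever objective carries it. A scalarization will typically have to guess the carrier.

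Let $k\in[0..n/2]$, $L=\lfloor(n-k-1)/2\rfloor$, and $M=2^{L+1}$. Note that $L\ge n/4-1$. We split $x\in\{0,1\}^n$ into two \emph{registers} $x^0,x^1\in\{0,1\}^L$, a \emph{mode bit}, $k$ \emph{conflict bits}, and at most one unused bit. We write $x^p$ for $x^{p\bmod 2}$. Given \emph{keys} $z_1,\dots,z_P\in\{0,1\}^L$, the \emph{stage} of $x$ is
\begin{equation}\label{eq:stage}
1+\max\bigl(\{0\}\cup\{q\in[1..P]\mid x^q=z_q\}\bigr).
\end{equation}
In stage $p\le P$, the register $x^{p-1}$ thus holds the previous key (if $p>1$), and $x^p$ has to be turned into $z_p$. The \emph{depth} of a solution $x$ of this stage is
\[
y=\begin{cases}1+\val(x^p),&\text{if the mode bit is }1,\\ M-\val(x^p),&\text{if the mode bit is }0.\end{cases}
\]
The depth lies in $[1..M]$ and determines the mode bit and $x^p$. We say that $x$ is \emph{on the trail} if its depth belongs to
\[
Y_p=\bigl\{M-\val(a0^{L-j})\;\big|\; j\in[0..L],\ a\text{ is the prefix of $z_p$ of length }j\bigr\}.
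\]
That is, the mode bit is $0$ and $x^p$ is a prefix of $z_p$ padded with zeros. We have $Y_p\subseteq[2..M]$ and $|Y_p|\le L+1$.

\begin{definition}\label{def:relay}
An instance of $\relay_{k,P}$ is given by a number $T$ and by the \emph{data} of each stage $p\in[1..P]$. These are a key $z_p$, a carrier $i_p\in[1..m]$, a position $c_p\in\R^m$, scales $\eta_p>0$ and $s_p\ge1$, and perturbations $\xi_{p,y}\in[0,s_p/2]^m$, $y\in[1..M]$, whose $i_p$-th coordinate is zero. Let $C_p=c_p+\eta_pMs_p[-1,1]^m$ and $C_{P+1}=\{T\one\}$. We require $u<v$ for all $p\in[1..P]$, $u\in C_p$, and $v\in C_{p+1}$.

A solution $x$ of stage $p\le P$ and depth $y$ has the objective vector
\begin{equation}\label{eq:f}
f(x)=c_p+\eta_p\Bigl(-y\,(e_{i_p}+s_pd_{i_p})+\xi_{p,y}+[y\in Y_p]\,Me_{i_p}\Bigr).
\end{equation}
A solution $x$ of stage $P+1$ with $j$ ones among its conflict bits has $f(x)=T\one+je_1+(k-j)d_1$.
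\end{definition}

We call the last summand in~\eqref{eq:f} the \emph{mark}. With or without it, the vector lies in $C_p$. The following facts are immediate.
\begin{enumerate}
\item[(F1)] A solution of a later stage is strictly better in every objective.
\item[(F2)] Within a stage $p\le P$, the objective vector depends only on the depth. Every objective other than the carrier strictly decreases with the depth.
\item[(F3)] Within a stage $p\le P$, the carrier is strictly larger on the trail than off it. In each of these two groups, it strictly decreases with the depth.
\end{enumerate}

\begin{lemma}\label{lem:front}
The Pareto optima of $\relay_{k,P}$ are the solutions of stage $P+1$, and the Pareto front is $\{T\one+je_1+(k-j)d_1\mid j\in[0..k]\}$. A set of mutually incomparable solutions has at most $\max\{k,1\}+1$ elements. Two incomparable solutions differ in every objective.
\end{lemma}
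\begin{proof}
The $k+1$ vectors of stage $P+1$ are mutually incomparable and differ in every coordinate. With (F1), this gives the first claim. Also by (F1), incomparable solutions have the same stage. In a stage $p\le P$, (F2) and (F3) show that the solutions on the trail are totally ordered by weak dominance, and so are those off the trail. Hence an incomparable set contains at most one of each kind. These two have different depths, so they differ in every objective.
\end{proof}

For $m=2$ and $k\ge1$, the parameter $k$ thus plays the same role as in $\omm_k$. For $k=0$, the objectives have a common optimum. The next lemma shows that the benchmark has no traps for an algorithm that respects dominance.

\begin{lemma}\label{lem:level}
For every instance, the solutions can be partitioned into $O(Pn)$ ordered \emph{levels} with the following properties. The top level is stage $P+1$. If $x'\succeq x$, then the level of $x'$ is at least that of $x$. Every solution below the top level has a Hamming neighbor on a higher level.
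\end{lemma}
\begin{proof}
For $x$ of stage $p\le P$, define
\[
h(x)=\begin{cases}
0,&\text{if $x$ is off the trail and has mode bit }0,\\
1+\text{number of leading zeros of }x^p,&\text{if $x$ has mode bit }1,\\
L+2+|x^p|_1,&\text{if $x$ is on the trail.}
\end{cases}
\]
Order the pairs $(p,h(x))$ lexicographically, and put stage $P+1$ on top.

Let $x'\succeq x$. By (F1), we may assume that both have the same stage $p\le P$. By (F2), the depth of $x'$ is at most that of $x$. If $x$ is on the trail, then so is $x'$ by (F3), and its prefix has at least as many ones. If $x$ has mode bit $1$, then so does $x'$, and its register has at least as many leading zeros. Otherwise $h(x)=0$. In all cases $h(x')\ge h(x)$.

Now let $x$ have stage $p\le P$. If $x$ is on the trail, flip the first bit in which $x^p$ differs from $z_p$. If $x$ has mode bit $1$ and $x^p\neq0^L$, flip the first one of $x^p$. In the remaining cases, flip the mode bit. The register $x^{p-1}$ is unchanged, so the stage does not decrease. If the stage stays the same, then $h$ increases.
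\end{proof}

\section{Difficulty of Monotone Scalarizations}\label{sec:rank}

In this section and the next, let
\[
Q=\lfloor2^{n/20}\rfloor,\qquad R\in[1..Q],\qquad D=2mn,\qquad P=RD.
\]
The stages $(r-1)D+1,\dots,rD$ form the $r$-th \emph{leg}. We use random instances in which $T$ is fixed and the data of different stages are independent. Each key is uniformly distributed and independent of the other data of its stage.

\subsection{From One Stage to Many Rounds}

We first reduce the lower bound to a statement about one stage. This reduction applies to both types of solvers.

For $p\in[1..P]$, define $f^{[p]}$ like $f$, but let $q$ in~\eqref{eq:stage} range only over $[1..p-1]$. Then $f^{[p]}$ depends only on the data of stages $1,\dots,p$. It agrees with $f$ on all solutions whose stage in $f$ is at most $p$. Let $g^{[p]}$ be $f^{[p]}$ with the mark of stage $p$ omitted.

A solver \emph{hits} $z_p$ if it evaluates an $x$ with $x^p=z_p$. Since $g^{[p]}$ does not depend on $z_p$, for every deterministic solver and all data of the earlier stages we have
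\begin{equation}\label{eq:needle}
\Pr\bigl[\text{the solver hits $z_p$ when run on }g^{[p]}\bigr]\le Q2^{-L}\le\frac1{4m}.
\end{equation}

\begin{definition}
Fix a type of solver. Stage $p$ \emph{resists} a scalarization $\Phi$ if, for all data of the earlier stages, every deterministic solver of this type that is run with $\Phi$ on $f^{[p]}$ hits $z_p$ with probability at most $1-\frac1{2m}$. The probability is over the data of stage $p$.
\end{definition}

The \emph{truncated execution} of a method uses $f^{[rD]}$ in place of $f$ for the evaluations of round $r$, including the objective vectors revealed afterwards. In it, the subproblems of round $r$ depend only on the seed and on the first $r-1$ legs.

\begin{lemma}\label{lem:rounds}
Consider an $(R,Q)$-method. Suppose that with probability at least $1-2^{-n}$, for every $r$, every scalarization chosen in round $r$ of the truncated execution is resisted by all stages of leg $r$. Then, when run on $f$, the method evaluates a Pareto optimum with probability at most $2^{-n/25}$.
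\end{lemma}
\begin{proof}
In this proof, the stage of a solution always refers to $f$. Say that a solver of round $r$ of the truncated execution \emph{escapes} if it evaluates a solution of stage larger than $rD$. If no solver escapes, then all answers agree with $f$. The true execution is then identical to the truncated one and never reaches stage $P+1$.

Fix $r$, the seed, and the first $r-1$ legs. Consider a subproblem of round $r$ whose scalarization is resisted by all stages of leg $r$. For $p$ in this leg, run its solver on $f^{[p]}$. Let $A_p$ be the event that this run hits $z_p$, and $B_p$ the event that it hits some $z_q$ with $q>p$.

The functions $f^{[p]}$ and $f^{[rD]}$ agree on solutions of stage at most $p$. So the runs on them make the same evaluations up to and including the first one of a larger stage. Hence an escape implies $A_p\cup B_p$ for every $p$ in the leg.

The run on $f^{[p]}$ is independent of the later keys, so $\Pr[B_p]\le PQ2^{-L}$. The event $A_p$ is determined by stages $1,\dots,p$, and given stages $1,\dots,p-1$, it has probability at most $1-\frac1{2m}$. The solver therefore escapes with probability at most
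\[
\Bigl(1-\frac1{2m}\Bigr)^{D}+DPQ2^{-L}\le e^{-n}+D^2RQ2^{-L}.
\]
There are at most $RQ$ subproblems. Since $R,Q\le2^{n/20}$ and $L\ge n/4-1$, the probability of any escape is at most
\[
2^{-n}+RQe^{-n}+D^2R^2Q^22^{-L}=O(n^22^{-n/20}),
\]
which is less than $2^{-n/25}$ for large $n$.
\end{proof}

\subsection{What a Monotone Function Can See}

A monotone function may favor one objective in some regions and another elsewhere, and these regions may be finely interleaved. The following lemma shows that at a random position and a random scale, it can nevertheless notice the marks of essentially only one carrier. We state it for general $M$ so that we can reuse it in Section~\ref{sec:small}.

\begin{lemma}\label{lem:blind}
Let $M\ge2$ and $H\ge1$ be integers, $K=8m^2H$, and $W=mK(2M)^{K+1}$. Let $Y\subseteq[2..M]$ with $|Y|\le H$, let $a\in\Z$, and let $\Phi$ be a monotone scalarization. Choose $c\in[a+1..a+W]^m$, $i\in[1..m]$, and $s\in\{(2M)^t\mid t\in[1..K]\}$ independently and uniformly, and put $u_y=c-y(e_i+sd_i)$. Then with probability at least $\frac3{4m}$,
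\begin{equation}\label{eq:blind}
\varphi(u_y+Me_i)<\varphi(u_{y-1})\quad\text{for all $y\in Y$ and all components $\varphi$ of }\Phi.
\end{equation}
\end{lemma}
\begin{proof}
Fix a component $\varphi$. For $j\in[1..m]$ and $\sigma>0$, let
\[
V_j(\sigma)=\{u\in\Z^m\mid\varphi(u+Me_j)\ge\varphi(u+e_j+\sigma d_j)\}.
\]
Since $u_{y-1}=u_y+e_i+sd_i$, the inequality in~\eqref{eq:blind} fails exactly when $u_y\in V_i(s)$. By monotonicity, $V_j(\sigma)$ shrinks as $\sigma$ grows. We treat the two parts $V_i(2Ms)$ and $V_i(s)\setminus V_i(2Ms)$ separately.

\emph{Step 1.} Fix $c$ and $s$. Call $j\in[1..m]$ \emph{favored} if $c-y(e_j+sd_j)\in V_j(2Ms)$ for some $y\in Y$. We claim that at most one index is favored. Suppose that $j\ne l$ are both favored, with witnesses $u=c-y(e_j+sd_j)$ and $v=c-y'(e_l+sd_l)$. Then
\begin{equation}\label{eq:cross}
u+e_j+2Ms\,d_j>v+Me_l.
\end{equation}
Indeed, in coordinate $j$ the left side exceeds $c_j-M$, while the right side is $c_j-y's\le c_j-2M$. In any other coordinate $q$, the left side is at least $c_q+Ms$, while the right side is less than $c_q+M$. By symmetry, \eqref{eq:cross} also holds with $(u,j)$ and $(v,l)$ exchanged. Hence
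\begin{align*}
\varphi(u+Me_j)&\ge\varphi(u+e_j+2Ms\,d_j)>\varphi(v+Me_l)\\
&\ge\varphi(v+e_l+2Ms\,d_l)>\varphi(u+Me_j),
\end{align*}
a contradiction. As $i$ is independent of $c$ and $s$, the probability that $u_y\in V_i(2Ms)$ for some $y\in Y$ is at most $1/m$.

\emph{Step 2.} Fix $i$ and $y$. For the $K$ possible values of $s$, the sets $V_i(s)\setminus V_i(2Ms)$ are pairwise disjoint. So $c$ lies in $V_i(s)\setminus V_i(2Ms)$ with probability at most $1/K$. For fixed $s$, the vector $u_y$ is $c$ shifted by a fixed integer vector with entries of absolute value at most $M(2M)^K$. The total variation distance between the laws of $u_y$ and $c$ is thus at most $mM(2M)^K/W\le1/K$. Hence $u_y\in V_i(s)\setminus V_i(2Ms)$ has probability at most $2/K$.

A union bound over $y\in Y$ and the $m-1$ components shows that~\eqref{eq:blind} fails with probability at most
\[
(m-1)\Bigl(\frac1m+\frac{2H}{K}\Bigr)\le1-\frac1m+\frac1{4m}.\qedhere
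\]
\end{proof}

\subsection{Runtime Analysis}

We now combine the two lemmas.

\begin{theorem}\label{thm:rank}
Let $k\in[0..n/2]$, $Q=\lfloor2^{n/20}\rfloor$, $R\in[1..Q]$, and $P=2mnR$. There is a distribution on instances of $\relay_{k,P}$, all with the same Pareto front and with positive integer objective values of $O(n^2)$ bits, for which the following holds. Every $(R,Q)$-method with monotone scalarizations and ranking-based solvers evaluates a Pareto optimum with probability at most $2^{-n/25}$.
\end{theorem}
\begin{proof}
Take $K$ and $W$ from Lemma~\ref{lem:blind} with $M=2^{L+1}$ and $H=L+1$. Choose $c_p,i_p,s_p$ as in that lemma with $a=3pW$. Let $\eta_p=1$, let all perturbations be zero, and let $T=3(P+1)W$. Since $Ms_p\le W/2$, the cubes $C_p$ are ordered as Definition~\ref{def:relay} requires. All values are positive integers, and $\log T=O(KL+\log P)=O(n^2)$.

By Lemma~\ref{lem:rounds}, it suffices to show that every stage $p$ resists every monotone $\Phi$. For each value of $z_p$, property~\eqref{eq:blind} with $Y=Y_p$ has probability at least $\frac3{4m}$. Assume that it holds, and let $\varphi$ be a component of $\Phi$.

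Under $\varphi\circ g^{[p]}$, the solutions of stage $p$ get strictly worse as the depth grows, because $u_y<u_{y-1}$. The same is true under $\varphi\circ f^{[p]}$. Indeed, the value at depth $y-1$ is at least $\varphi(u_{y-1})$. The value at depth $y$ is less than $\varphi(u_{y-1})$, by monotonicity if $y\notin Y_p$ and by~\eqref{eq:blind} if $y\in Y_p$. On the earlier stages, the two functions coincide and are smaller than on stage $p$.

Thus $\varphi\circ f^{[p]}$ and $\varphi\circ g^{[p]}$ rank $\{0,1\}^n$ identically for every component $\varphi$, and a ranking-based solver makes the same evaluations on both. By~\eqref{eq:needle}, it hits $z_p$ on $f^{[p]}$ with probability at most $1-\frac3{4m}+\frac1{4m}=1-\frac1{2m}$.
\end{proof}

\section{Difficulty of Regular Scalarizations}\label{sec:value}

An unrestricted solver can notice a mark even if no ranking changes. We now use the perturbations to prevent this. Locally, a regular scalarization loses one direction of the objective space. For a suitable carrier, a mark therefore has nearly the same effect as a small shift of the perturbation.

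\subsection{Runtime Analysis}

Let $c_p$ be uniform in $[3p,3p+1]^m$ and $i_p$ uniform in $[1..m]$. Let $s_p=s:=M^2$, and let the non-carrier coordinates of all $\xi_{p,y}$ be uniform in $[0,s/2]$. All these choices are independent. Put $T=3(P+1)$. Any constants $\eta_p\in(0,M^{-3}/2]$ then give an instance of $\relay_{k,P}$.

\begin{lemma}\label{lem:smooth}
Let $\Phi$ be regular and $p\in[1..P]$. For all sufficiently small $\eta_p$, stage $p$ resists $\Phi$ with respect to unrestricted solvers.
\end{lemma}
\begin{proof}
For a position $c$, a carrier $i$, and a depth $y$, let $v=-y(e_i+sd_i)$, and let $\xi$ be a random perturbation for this carrier. Let $\Delta_\eta(c,i,y)$ be the total variation distance between the laws of
\[
\Phi\bigl(c+\eta(v+\xi)\bigr)\quad\text{and}\quad\Phi\bigl(c+\eta(v+Me_i+\xi)\bigr).
\]
Fix the earlier stages and $c_p,i_p,z_p$. Then $\Phi\circ f^{[p]}$ and $\Phi\circ g^{[p]}$ are each determined by their values at the $M$ depths of stage $p$. These $M$ values are independent, and their laws under the two functions differ only at the depths in $Y_p$. With~\eqref{eq:needle}, every solver thus hits $z_p$ on $f^{[p]}$ with probability at most $\frac1{4m}+E(\eta_p)$, where
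\[
E(\eta)=\mathbb E\Bigl[\min\bigl\{1,\,(L+1)\max_{y\in[1..M]}\Delta_\eta(c_p,i_p,y)\bigr\}\Bigr].
\]
It remains to show that $E(\eta)\le1-\frac3{4m}$ for small $\eta$.

Let $c$ be a point with a neighborhood as in the definition of regularity, and let $J$ be the Jacobian of $\Phi$ at $c$. Since $J$ has $m-1$ rows, there is a $w\ne0$ with $Jw=0$. Choose $i$ with $|w_i|$ maximal, and put $\delta=M(e_i-w/w_i)$. Then $J\delta=J(Me_i)$, the $i$-th coordinate of $\delta$ is zero, and its other coordinates have absolute value at most $M$. Hence the laws of $\xi$ and $\xi+\delta$ have total variation distance at most $(m-1)M/(s/2)\le2m/M$. The same bound follows for the laws of $J(v+\xi)$ and $J(v+Me_i+\xi)$. We claim that, for this $i$ and every $y$,
\begin{equation}\label{eq:limit}
\limsup_{\eta\to0}\Delta_\eta(c,i,y)\le\frac{2m}{M}.
\end{equation}

If $\Phi$ is affine near $c$, this is immediate. Otherwise $J$ has rank $m-1$, so its kernel is spanned by $w$. As $w_i\ne0$, the restriction of $J$ to the hyperplane $\{u\mid u_i=0\}$ is invertible. Let $b\in\{v,v+Me_i\}$. On the cube of possible perturbations, the maps
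\[
\xi\mapsto\frac{\Phi(c+\eta(b+\xi))-\Phi(c)}{\eta}
\]
converge uniformly, together with their derivatives, to the invertible affine map $\xi\mapsto J(b+\xi)$. For small $\eta$ they are therefore injective. By the change-of-variables formula, the densities of their image laws converge almost everywhere to the density of $J(b+\xi)$. Almost everywhere convergence of probability densities implies convergence in total variation (Scheff\'e's lemma). This proves~\eqref{eq:limit}.

Almost every $c_p$ is such a point $c$, and $i_p$ equals the corresponding $i$ with probability $1/m$. As the integrand is bounded, Fatou's lemma gives
\[
\limsup_{\eta\to0}E(\eta)\le1-\frac1m+\frac{2m(L+1)}{M}<1-\frac3{4m}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:value}
Let $k\in[0..n/2]$, $Q=\lfloor2^{n/20}\rfloor$, $R\in[1..Q]$, and $P=2mnR$. For every $(R,Q)$-method with regular scalarizations and unrestricted solvers, there is a real-valued instance of $\relay_{k,P}$ with $T=3(P+1)$ on which the method evaluates a Pareto optimum with probability at most $2^{-n/25}$.
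\end{theorem}
\begin{proof}
We fix the scales $\eta_p$ leg by leg. Suppose that this has been done for the first $r-1$ legs. This determines the distribution of the at most $Q$ scalarizations in round $r$ of the truncated execution. Give all stages of leg $r$ a common scale $\eta$. For every outcome, Lemma~\ref{lem:smooth} shows that all $D$ stages resist all these scalarizations once $\eta$ is small enough. By bounded convergence, there is an $\eta$ for which this holds with probability at least $1-2^{-n}/R$, and we fix it.

Lemma~\ref{lem:rounds} now bounds the success probability on the random instance by $2^{-n/25}$. The same bound then holds for at least one instance.
\end{proof}

In this proof, the scales depend on the method. For the common piecewise affine scalarizations, they need not. Suppose that $\Phi$ is affine on each cell of an arrangement of at most $2^n$ hyperplanes. The cube $C_p$ meets one of them with probability $O(2^n\eta_pM^3)$, and otherwise the bound $2m/M$ in~\eqref{eq:limit} holds without taking a limit. So the choice $\eta_p=2^{-2n}M^{-3}$ works against all such scalarizations at once. This covers all weighted sums and all penalty functions considered in~\cite{Zheng24}, with arbitrary real parameters.

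\subsection{Summary and Comment}

Theorems~\ref{thm:rank} and~\ref{thm:value} show that the methods do not reach the last stage. Their proofs remain valid for any larger $T$. Since all objective values are positive, the methods then also miss any prescribed multiplicative approximation of the front. Moreover, $n/50$ bits of arbitrary advice about the instance raise the success probability to at most $2^{-n/50}$, because the advice can be guessed.

The following observations explain the restrictions in the two theorems. In each of these cases, a method can imitate the GSEMO, so no separation is possible.
\begin{itemize}
\item With one round per evaluation, the method sees each objective vector immediately.
\item With $m$ scalarizing functions instead of $m-1$, a ranking-based solver can use $f_1,\dots,f_m$ and decide dominance.
\item Monotone scalarizations cannot be combined with unrestricted solvers. Mapping the objectives increasingly into $(0,1)$ and interleaving their decimal digits gives a monotone function whose value determines the objective vector.
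\item Theorem~\ref{thm:value} cannot hold for integer objectives, since a weighted sum with rationally independent weights is injective on $\Z^m$.
\end{itemize}
In particular, the lower bounds do not apply to a constrained solver that reads the objective value and the constraint value separately. Nor do they apply to the MOEA/D, whose subproblems share information in every generation.

\section{Multiobjective Evolutionary Algorithms}\label{sec:moea}

This section shows that standard dominance-based MOEAs solve every instance of $\relay_{k,P}$, whatever its positions, scales, and carriers.

\subsection{Algorithm Descriptions}

All algorithms start from uniformly random solutions. \emph{One-bit mutation} flips one random bit, and \emph{standard bit mutation} flips each bit independently with probability $1/n$. Either operator creates a given Hamming neighbor with probability at least $1/(en)$.

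The SEMO~\cite{LaumannsTZ04} uses one-bit mutation, and the GSEMO~\cite{Giel03} uses standard bit mutation. Both start with one solution and mutate a uniformly chosen member of the population in each iteration. Unless a member dominates the offspring, the offspring is added and all members that it weakly dominates are deleted.

The next two algorithms may use either mutation operator. Both sort the union of parents and offspring into \emph{fronts} by repeatedly removing the undominated individuals.

The \SMS~\cite{BeumeNE07} has population size $\mu$ and mutates one uniformly chosen parent per iteration. It deletes an individual of the last front that has the smallest hypervolume contribution to this front. The reference point lies strictly below all objective vectors.

The \NSGA~\cite{DebPAM02} has population size $N$ and creates $N$ offspring per iteration. It either mutates every member once (\emph{fair selection}) or draws $N$ parents independently and uniformly (\emph{random selection}). It keeps $N$ individuals, preferring earlier fronts and, within a front, larger crowding distances. To compute these, the front is sorted by each objective in turn. The two ends receive an infinite contribution. Every other individual receives the normalized difference between the values of its two neighbors, which is zero if these values are equal. The crowding distance is the sum of the $m$ contributions.

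\subsection{Runtime Analyses}

Let $\bar k=\max\{k,1\}$. The following survival argument is standard, see~\cite{ZhengD23,ZhengD24}. We include it because, for the \NSGA with more than two objectives, it needs the last statement of Lemma~\ref{lem:front}.

\begin{lemma}\label{lem:survive}
Consider the (G)SEMO, the \SMS with $\mu\ge\bar k+1$, or the \NSGA with $N\ge2m(\bar k+1)$ on $\relay_{k,P}$. Once a solution $x$ has been generated, every later population contains an $x'\succeq x$.
\end{lemma}
\begin{proof}
For the (G)SEMO, this holds by definition. For the other two algorithms, it suffices to show that every objective vector of the first front survives selection. By Lemma~\ref{lem:front}, there are at most $\bar k+1$ such vectors.

The \SMS deletes from the first front only if this front contains all $\mu+1$ individuals. Two of them then have the same vector, and thus contribution zero. An individual whose vector occurs only once has a positive contribution and is not deleted.

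For the \NSGA, distinct vectors of the first front differ in every objective. In each sorting, the copies of a vector are therefore consecutive, and exactly the first and the last copy receive a positive contribution. So each vector has between $1$ and $2m$ copies with positive crowding distance. These are at most $N$ individuals in total, and all of them survive.
\end{proof}

\begin{theorem}\label{thm:moea}
Let $k\in[0..n/2]$ and $P\ge1$. On every instance of $\relay_{k,P}$, the expected number of evaluations to cover the Pareto front is $O(\bar kPn^2)$ for the (G)SEMO, $O(\mu Pn^2)$ for the \SMS with $\mu\ge\bar k+1$, and $O(NPn^2)$ for the \NSGA with $N\ge2m(\bar k+1)$ and fair or random selection.
\end{theorem}
\begin{proof}
Let $\nu$ be $\bar k+1$, $\mu$, or $N$, respectively. This bounds the population size. Suppose that the population always contains a parent whose mutation gives a desired result with probability at least $q$. Then such a result appears after $O(\nu/q)$ expected evaluations. Indeed, an iteration of the (G)SEMO or the \SMS succeeds with probability at least $q/\nu$. An iteration of the \NSGA costs $N$ evaluations and succeeds with probability at least $\min\{q,\,1-(1-q/N)^N\}\ge q/2$.

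By Lemmas~\ref{lem:level} and~\ref{lem:survive}, the population always contains a solution on the highest level generated so far. Below the top level, its mutation reaches a higher level with probability at least $1/(en)$. As there are $O(Pn)$ levels, a Pareto optimum is found after $O(\nu Pn^2)$ expected evaluations.

By Lemma~\ref{lem:survive}, no Pareto front point is ever lost. From a Pareto optimum with $j$ ones among its conflict bits, mutation creates one with $j-1$ ones with probability at least $j/(en)$, and one with $j+1$ ones with probability at least $(k-j)/(en)$. The rest of the front is thus covered after $O(\nu\sum_{j=1}^kn/j)=O(\nu n\log n)$ further expected evaluations.
\end{proof}

For $P=2mnR$ and the smallest admissible population sizes, all three bounds are $O(\max\{k,1\}Rn^3)$.

\section{Brief Discussion of a Variant with Small Objective Values}\label{sec:small}

The instances of Theorem~\ref{thm:rank} take exponentially many values. We now show that, for one round, a linear range suffices. The upper bound here is weaker than Theorem~\ref{thm:moea}: it concerns only the (G)SEMO, and it holds with high probability instead of in expectation. The constant in the range of values is large, and we have not optimized it.

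\begin{theorem}\label{thm:small}
There is a distribution on bi-objective functions on $\{0,1\}^n$ with integer objective values in $[0..O(n)]$, a unique Pareto optimum, and no three mutually incomparable solutions, for which the following holds.
\begin{enumerate}
\item[(a)] Let $Q'=\lfloor2^{n/200}\rfloor$. Every $(1,Q')$-method with monotone scalarizations and ranking-based solvers evaluates the optimum with probability $2^{-\Omega(n)}$.
\item[(b)] On each of these functions, the (G)SEMO finds the optimum within $O(n^2)$ evaluations with probability $1-O(1/n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} The first $9\ell$ bits, where $\ell=\lfloor n/18\rfloor$, form $\ell$ blocks. The remaining bits, at least $n/2$ many, form the \emph{guard}. A block consists of three triples, called its \emph{stem}, \emph{branch $0$}, and \emph{branch $1$}. Let $t\in[1..3]$. A block is \emph{at step $t$ of its stem} if the stem is $1^t0^{3-t}$ and both branches are $000$. It is \emph{at step $t$ of branch $b$} if the stem is $111$, branch $b$ is $1^t0^{3-t}$, and the other branch is $000$. A solution is \emph{valid of stage $j$} if its guard is all ones, each block before $j$ is at step $3$ of a branch, block $j$ is at some step of its stem or of a branch, and all later blocks are zero.

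Take the constant $W$ from Lemma~\ref{lem:blind} with $m=2$, $M=5$, and $H=2$. Independently for each $j\in[1..\ell]$, draw $c,i,s$ as in that lemma with $a=n+3jW$, which defines $u_1,\dots,u_5$. Also draw an independent uniform bit $z_j$. A valid solution of stage $j$ has the objective vector
\[
\begin{cases}
4u_1+t\one,&\text{if block $j$ is at step $t$ of its stem,}\\
4\bigl(u_{3+2b}+[b=z_j]\,5e_i\bigr)+t\one,&\text{if block $j$ is at step $t$ of branch }b.
\end{cases}
\]
An invalid solution $x$ has the vector $\lambda(x)\one$, where $\lambda(x)$ is the length of the longest common prefix of $x$ and $0^{9\ell}1^{n-9\ell}$. Call this function $g$. Let $x^*$ be the valid solution in which every block $j$ is at step $3$ of branch $z_j$. The function $f$ equals $g$, except that $f(x^*)=4(n+3(\ell+1)W)\one$.

In both objectives, the invalid solutions lie strictly below stage $1$, each stage lies strictly below the next, and $x^*$ lies strictly above all other solutions. In stage $j$, every stem solution dominates every solution of the \emph{wrong} branch $1-z_j$. So the stem and the wrong branch together are totally ordered, and so is branch $z_j$. This proves the structural claims. Note also that branch $z_j$ is better than the stem in objective $i$.

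\emph{Proof of (a).} Fix the seed and one subproblem, with scalarizing function $\varphi$. Call stage $j$ \emph{hidden} if~\eqref{eq:blind} holds for $Y=\{2,4\}$ and the monotone function $u\mapsto\varphi(4u)$. The stages are hidden independently, each with probability at least $3/8$, and independently of $z_1,\dots,z_\ell$.

Whatever $z_j$ is, the vectors of branch $1$ under $g$ are below $4(u_4+5e_i)$. Those of branch $0$ lie between $4u_3$ and $4(u_2+5e_i)$, and those of the stem are above $4u_1$. In a hidden stage, $\varphi\circ g$ therefore ranks branch $1$ below branch $0$ and branch $0$ below the stem, and it orders each of the three by $t$. So the ranking does not depend on the bits $z_j$ of the hidden stages.

Fix all other random choices, and let $h$ be the number of hidden stages. The run of the solver on $g$ is then fixed, and $x^*$ is uniform among $2^h$ solutions. This run evaluates $x^*$ with probability at most $Q'2^{-h}$, and until it does so, it agrees with the run on $f$. We have $\mathbb E[2^{-h}]\le(13/16)^\ell$. A union bound over the subproblems gives a success probability of at most $Q'^2(13/16)^\ell=2^{-\Omega(n)}$.

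\emph{Proof of (b).} Consider $Cn^2$ iterations for a large constant $C$. Until it generates a valid solution, the (G)SEMO coincides with randomized local search or the \oea on $\lambda$. In that process, selection does not depend on the guard while the parent has $\lambda<9\ell$, so the guard stays uniform. With probability $1-O(n^22^{-n/2})$, therefore, the initial solution is invalid and no such parent has a valid offspring. Every other invalid parent in this phase has all blocks zero, and we assign it stage $0$.

Call a valid solution \emph{right} if all its wrong branches are $000$. Call a mutation a \emph{jump} if the offspring is valid and has $111$ in a triple where the parent has $000$. Let the parent be of stage $j=0$, or right and of stage $j\ge1$. A jump in one of the at most six triples of blocks $j$ and $j+1$ needs three specific flips. A jump in a triple of an earlier block must also clear the other branch of that block. A jump in a triple of a later block must also fill the stem of block $j+1$. These cases need six specific flips. Hence a jump has probability at most $6n^{-3}+3\ell n^{-6}$, and with probability $1-O(1/n)$, no such parent jumps during the $Cn^2$ iterations.

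Outside these failure events, every accepted valid solution is right. To see this by induction, consider a valid offspring with a nonzero wrong branch in block $j$. This branch is not $111$, as there is no jump. So the offspring has stage $j$, and its $j$-th stem is $111$. Follow its lineage from the last invalid ancestor. The first solution in it with a nonzero $j$-th stem has an incomplete stem, again because there is no jump. This ancestor is a stem solution of stage $j$ and dominates the offspring. Hence the offspring is rejected.

The right solutions form a path of $6\ell$ successive Hamming neighbors, which starts next to $0^{9\ell}1^{n-9\ell}$ and ends in $x^*$. None of them is weakly dominated by an earlier one, so the most advanced one generated so far stays in the population. The population has at most two members. Thus each iteration increases $\lambda$ in the initial phase, or advances along the path, with probability at least $1/(2en)$. At most $n+6\ell$ such steps are needed. By a Chernoff bound, they occur within $Cn^2$ iterations with probability $1-e^{-\Omega(n)}$.
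\end{proof}

\section{Conclusion}\label{sec:con}

We proved that standard MOEAs can be exponentially faster than every black-box scalarization method with a prescribed polynomial number of rounds. This holds for monotone scalarizations with ranking-based solvers, and for regular scalarizations with unrestricted solvers. Within these models, no choice of parameters, operators, or population size closes the gap, because the subproblems lack information that the dominance relation provides. Incomparable sets of size two suffice. With $m$ objectives, even $m-1$ simultaneous scalarizing functions are not enough.

Our benchmarks are artificial, and the results do not say how often such a loss of information occurs in applications. It would be valuable to find a classical combinatorial problem with a comparable gap. We also leave open whether Theorem~\ref{thm:small} extends to many rounds and to the \NSGA and the \SMS.

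\end{document}
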